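\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\title{Limited independence for hit-and-run and related algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the directions of the hit-and-run algorithm and the coordinates of the random scan Gibbs sampler need very little independence. Suppose that they are only $k$-wise independent, with $k\ge 2\log_2\log_2 n+10\log_2(1/\eps)+56$, while the draws on the chords use fresh randomness. Then, for every target density and every square integrable integrand, a stationary run of length $n$ has the root mean square error of the usual algorithm up to a factor $1\pm\eps$. For the Gibbs sampler in dimension $d$ the number $n$ in this condition can be replaced by $d$. The result holds for all mixtures of positive reversible kernels and is false without positivity. We also construct Gibbs samplers which show that the doubly logarithmic term is necessary, up to a factor that tends to $2$.
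\end{abstract}

\section{Introduction}

Many Markov chains for sampling, volume computation and numerical integration perform a step in two stages. First an auxiliary variable $\theta$ is drawn from a distribution $\nu$, for example a direction or a coordinate. Then the state is updated by a kernel $P_\theta$ that preserves the target distribution $\pi$. Efficiency results, such as those for hit-and-run in \cite{LV06,KV26}, are statements about the Markov operator $P=\int P_a\,\nu(\mathrm{d}a)$. They apply to a run of length $n$ because $\theta_1,\dots,\theta_n$ are assumed to be independent. Since these variables are in practice computed from a short seed, one would like to know how much of this assumption is needed.

We call $\theta_1,\dots,\theta_n$ \emph{$k$-wise independent} if any $k$ or fewer of them are independent. In general not even $k=n-1$ is enough. On a space with two points let $P_0$ be the identity and let $P_1$ exchange the points. With independent fair bits $\theta_t$ the chain is stationary after one step. A uniformly chosen bit string with even sum is $(n-1)$-wise independent, and it always returns the chain to its starting point. See \cite{BKR06} for other pathologies of random walks with $k$-wise independent steps.

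In this example $P_1$ has the eigenvalue $-1$. Rudolf and Ullrich \cite{RU13} showed that hit-and-run, the Gibbs sampler, slice samplers and the Metropolis algorithm with positive proposal are built from \emph{positive} operators, and concluded that these chains need not be made lazy. We show that the same structure makes almost all of the independence superfluous. If each $P_a$ is reversible and positive and
\[
k\ \ge\ 2\log_2\log_2 n+10\log_2(1/\eps)+56,
\]
then a stationary run with $k$-wise independent variables and a stationary run with independent ones agree in the following sense. The standard deviations of all sums $\sum_t f_t(X_t)$ agree up to a factor $1\pm\eps$. The expectations of all products $\prod_t g_t(X_t)$ with $|g_t|\le1$, and hence the characteristic functions of the sums, agree up to $\eps$. So do the $n$-step operators on $L_2(\pi)$. Nothing is assumed about $\pi$ or the spectral gap. For the Gibbs sampler in dimension $d$, the statements on standard deviations and on $n$-step operators hold with $\log_2\log_2 d$ in place of $\log_2\log_2 n$, however long the run is. See Theorem~\ref{thm:main}.

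The doubly logarithmic term cannot be removed. In Theorem~\ref{thm:lower} we construct a density on $\R^d$, an integrand of variance one and a $k$-wise independent scan with $k=(1-o(1))\log_2\log_2d$, such that the mean square error is almost $1$, while it is almost $0$ for the random scan of the same length. This density is artificial, and we do not prove a lower bound for hit-and-run with uniform directions. We also stress that Theorem~\ref{thm:main} concerns only the variables $\theta_t$: each kernel $P_{\theta_t}$ is simulated with fresh randomness. For the lazy versions of hit-and-run and the Gibbs sampler, one fresh bit per step suffices, see Subsection~\ref{subsec:lazy}.

Let us describe the closest earlier work. Gaitonde and Mossel \cite{GM24} proved that, in terms of spectral gaps, a systematic scan needs at most of order $d^2$ times as many updates as the random scan, and that this loss can occur. Their method also gives a polynomial comparison for typical frozen scans. Particular pseudorandom sequences that are built from expander graphs are analyzed in \cite{AR24} for the Gibbs sampler, and in \cite{INW94,HPV21} for branching programs. Those constructions already have short seeds, whereas our result concerns \emph{every} sequence with the right $k$-dimensional marginals. Consistency of Markov chain Monte Carlo with completely uniformly distributed input is proved in \cite{CDO11} under regularity assumptions.

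For products of numbers in $[0,1]$, independence of order $\log(1/\eps)$ suffices \cite{EGLNV98}. Hence the term $\log\log n$ is caused by non-commutativity. The nearest technique is that of ``bounded independence plus noise'' \cite{HLV18}, which Forbes and Kelley \cite{FK18} applied to matrix products with $k$ logarithmic in the length and in the size of the matrices. We are not aware of an earlier result that gives the order $\log\log n$ for Markov chains.

Our proof starts from the representation $P=MTM^*$ of \cite{RU13} and expands the product of the operators $T$ according to the number of variables $\theta_t$ involved. As in \cite{FK18}, the expansion is stopped when a given degree is reached. This alone would require $k$ of order $\log(n/\eps)$. The new ingredient is Lemma~\ref{lem:rec}, which bounds the part of degree $j$ of the actual product essentially by the \emph{square root} of its part of degree $j+1$. A trivial estimate of size $n$ is thereby reduced to a constant within $\log_2\log_2n$ degrees.

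\section{The procedure}\label{sec:proc}

Let $\pi$ be a probability measure on a standard Borel space and write $\|\cdot\|_2$ for the norm of $L_2=L_2(\pi)$. Let $(\Theta,\nu)$ be a probability space and let $P_a$, $a\in\Theta$, be Markov kernels that are reversible with respect to $\pi$, such that $P_a(x,A)$ is measurable in $(a,x)$. The Markov operators are denoted by the same letters. We assume that each $P_a$ is \emph{positive}, that is, $\scalar{P_af}{f}\ge0$ for all $f\in L_2$. Put $P=\int P_a\,\nu(\mathrm{d}a)$, and let $1-\gap(P)$ be the norm of $P$ on the functions with mean zero.

Let $\theta_1,\dots,\theta_n$ be random variables with distribution $\nu$ on a probability space $\Omega$. Let $X_0$ be independent of them and, given $\theta_1,\dots,\theta_n$, let $X_0,\dots,X_n$ be the Markov chain that uses $P_{\theta_t}$ in step $t$. We compare it with the usual chain $Y_0,\dots,Y_n$, which has the kernel $P$ and the same initial distribution.

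\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\eps\le1$. Let $N=n$. If $\nu$ is the uniform distribution on a finite set with $d\ge2$ elements, one may take $N=d$ instead. Assume that all $P_a$ are reversible and positive and that $\theta_1,\dots,\theta_n$ are $k$-wise independent with
\begin{equation}\label{eq:k}
k\ \ge\ 2\log_2\log_2N+10\log_2(1/\eps)+56 .
\end{equation}
\begin{enumerate}
\item[(i)] If $X_0$ has distribution $\pi$, then for all $f_0,\dots,f_n\in L_2$,
\[
(1-\eps)^2\,\E\Big(\sum_{t=0}^nf_t(Y_t)\Big)^2\le\E\Big(\sum_{t=0}^nf_t(X_t)\Big)^2\le(1+\eps)^2\,\E\Big(\sum_{t=0}^nf_t(Y_t)\Big)^2 .
\]
\item[(ii)] We have $\|\E[P_{\theta_n}\cdots P_{\theta_1}]-P^n\|_{L_2\to L_2}\le\eps$. Moreover, for $f\in L_2$ with mean zero,
\[
\big(\E\|P_{\theta_n}\cdots P_{\theta_1}f\|_2^2\big)^{1/2}\le\big((1-\gap(P))^{n/2}+\eps\big)\|f\|_2 .
\]
\item[(iii)] If \eqref{eq:k} holds with $N=n$ and $X_0$ has a density $\varphi\in L_2$ with respect to $\pi$, then for all measurable complex functions $g_0,\dots,g_n$ with $|g_t|\le1$,
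\[
\Big|\E\prod_{t=0}^ng_t(X_t)-\E\prod_{t=0}^ng_t(Y_t)\Big|\le\eps\,\|\varphi\|_2 .
\]
\end{enumerate}
\end{theorem}

The four lemmas below use only that $(P_a)$ is a measurable family of self-adjoint operators with $0\le P_a\le I$ on a separable real Hilbert space $H_0$, whose norm we denote by $|\cdot|$, and that the $\theta_t$ are $k$-wise independent. Put $Q_a=I-P_a$ and $Q=I-P$.

Let $\cH=L_2(\Omega;H_0)$, with norm $\|\cdot\|$. The expectation $M\colon\cH\to H_0$ has as its adjoint the embedding of $H_0$ as the constants. Operators on $H_0$ act on $\cH$ pointwise. Define
\[
T_tv=P_{\theta_t}v,\qquad S_tv=Q_{\theta_t}^{1/2}v,\qquad v\in\cH .
\]
Then $P=MT_tM^*$ and $S_t^2=I-T_t$. Positivity enters through the inequality $T_t^2\le T_t$.

We need the first terms of the Hoeffding decomposition \cite{Ho48}. For a set $J$ of times with $|J|\le k/2$, let $\cH_J\subset\cH$ consist of the square integrable functions of $(\theta_t)_{t\in J}$ whose $\nu$-integral in each single variable is zero. In particular $\cH_\emptyset=H_0$. Let $\Pi_J$ be the orthogonal projection onto this closed subspace, and write $J+t$ for $J\cup\{t\}$.

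\begin{lemma}\label{lem:hoeff}
The spaces $\cH_J$ with $|J|\le k/2$ are pairwise orthogonal, and $\Pi_J$ commutes with every bounded operator on $H_0$. If $t\notin J$ and $|J|+1\le k/2$, then $\Pi_J+\Pi_{J+t}$ commutes with $T_t$ and $S_t$, and for $v\in\cH_J$ we have
\[
(T_t-P)v\in\cH_{J+t}\qquad\text{and}\qquad\|S_tv\|^2=\scalar{v}{Qv}.
\]
\end{lemma}

\begin{proof}
The variables with index in $J\cup J'$ are independent. Integration over a variable that belongs to only one of the two sets shows that $\cH_J\perp\cH_{J'}$ for $J\ne J'$. An operator on $H_0$ and its adjoint both leave $\cH_J$ invariant. The space $\cH_J\oplus\cH_{J+t}$ consists of the functions of $(\theta_s)_{s\in J+t}$ whose integral in each variable from $J$ is zero, so it is invariant under the self-adjoint operators $T_t$ and $S_t$. The last two claims follow by integration over $\theta_t$.
\end{proof}

Fix $f_0,\dots,f_n\in H_0$ and linear contractions $C_1,\dots,C_n$ of $H_0$. The contractions are needed only for part (iii). Let $u_0=\bar u_0=f_0$ and
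\[
u_t=C_tT_tu_{t-1}+f_t,\qquad\bar u_t=C_tP\bar u_{t-1}+f_t .
\]
On sequences $x=(x_0,\dots,x_n)$ in $\cH$ we define a seminorm by the non-negative quadratic form
\[
[x]^2=\|x_n\|^2+\sum_{t=1}^n\big(\|x_{t-1}\|^2-\|C_tT_tx_{t-1}\|^2\big).
\]
If $x_0=h_0$ and $x_t=C_tT_tx_{t-1}+h_t$, then
\begin{equation}\label{eq:energy}
[x]^2=\sum_{t=0}^n\big(\|x_t\|^2-\|x_t-h_t\|^2\big)=\sum_{t=0}^n\big(2\scalar{h_t}{x_t}-\|h_t\|^2\big).
\end{equation}
The two numbers that we want to compare are
\[
V=[u]^2=\sum_{t=0}^n\big(2\scalar{f_t}{Mu_t}-|f_t|^2\big)
\]
and
\begin{equation}\label{eq:W}
W=\sum_{t=0}^n\big(2\scalar{f_t}{\bar u_t}-|f_t|^2\big)=|\bar u_n|^2+\sum_{t=1}^n\big(|\bar u_{t-1}|^2-|C_tP\bar u_{t-1}|^2\big).
\end{equation}
Put $U=\max\{V,W\}$. For $1\le j\le k/2$ we measure the part of $u$ of degree $j$ by
\[
A_j=\sum_{J\subset\{1,\dots,n\},\ |J|=j}\ \max_{0\le t\le n}\|\Pi_Ju_t\|^2 .
\]

\begin{lemma}\label{lem:exp}
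For $1\le l\le k/2$ there is a sequence $w=(w_0,\dots,w_n)$ in $\cH$ with $Mw_t=\bar u_t$,
\[
(1-2^{-l})W\le[w]^2\le W\qquad\text{and}\qquad[u-w]^4\le4\cdot2^{-l}A_lW .
\]
If $f_1=\dots=f_n=0$, then also $\|w_n\|^2\le\|P\|^n|f_0|^2$.
\end{lemma}

\begin{proof}
Let $v^0_t=\bar u_t$. For $1\le j\le l$ let $v^j_0=r^j_0=0$ and
\[
r^j_t=C_t(T_t-P)v^{j-1}_{t-1},\qquad v^j_t=C_tPv^j_{t-1}+r^j_t .
\]
By Lemma~\ref{lem:hoeff} and induction, $v^j_t$ lies in the sum of the $\cH_J$ with $|J|=j$ and $J\subset\{1,\dots,t\}$, and $r^j_t$ lies in the sum of those with $|J|=j$ and $\max J=t$. In particular $\|v^j_t\|^2=\|C_tPv^j_{t-1}\|^2+\|r^j_t\|^2$. Put $B_0=W$ and $B_j=\sum_t\|r^j_t\|^2$. Summation over $t$, or \eqref{eq:W} if $j=0$, gives
\[
\sum_{t=1}^n\scalar{v^j_{t-1}}{(I-P^2)v^j_{t-1}}\le B_j .
\]
For $j<l$ and $v=v^j_{t-1}$, the vector $(T_t-P)v$ is orthogonal to $v$ and to $Pv$. Since $T_t^2\le T_t$,
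\[
\|r^{j+1}_t\|^2\le\|T_tv\|^2-\|Pv\|^2\le\scalar{v}{(P-P^2)v}\le\tfrac12\scalar{v}{(I-P^2)v}.
\]
Hence $B_{j+1}\le B_j/2$ and $B_l\le2^{-l}W$.

Let $w_t=v^0_t+\dots+v^{l-1}_t$. Then $Mw_t=\bar u_t$, $w_0=f_0$ and
\begin{equation}\label{eq:w}
w_t=C_tT_tw_{t-1}+f_t-r^l_t,
\end{equation}
where $r^l_t$ is orthogonal to $w_t$ and $f_t$. Thus \eqref{eq:energy} gives $[w]^2=W-B_l$. The sequence $u-w$ satisfies the same recursion with the inhomogeneity $r^l_t$, so
\[
[u-w]^2\le2\sum_t\scalar{r^l_t}{u_t}=2\sum_{|J|=l}\scalar{\Pi_Jr^l_{\max J}}{\Pi_Ju_{\max J}}\le2\sqrt{B_lA_l}.
\]
Finally, if $f_t=0$, then \eqref{eq:w} and the orthogonality of $r_t^l$ and $w_t$ show that
\[
\|w_t\|^2\le\|T_tw_{t-1}\|^2\le\scalar{w_{t-1}}{T_tw_{t-1}}=\scalar{w_{t-1}}{Pw_{t-1}}\le\|P\|\,\|w_{t-1}\|^2 .\qedhere
\]
\end{proof}

The difficulty in bounding $A_l$ is that the past variables may determine the future ones. Therefore $\Pi_Ju_t$ need not vanish when $J$ contains times after $t$. The next lemma is the main step. It involves the quantities
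\[
F_j=\sum_{t=1}^n\ \sum_{|J|=j,\ t\notin J}\scalar{\Pi_Ju_{t-1}}{Q\,\Pi_Ju_{t-1}} .
\]

\begin{lemma}\label{lem:rec}
For $1\le j\le k/2$ we have $A_j\le nV$. If also $j+1\le k/2$, then
\begin{equation}\label{eq:rec}
A_j\le(4j+2)V+4\sqrt{F_jV}\qquad\text{and}\qquad\sqrt{F_j}\le\sqrt V+\sqrt{(j+1)A_{j+1}} .
\end{equation}
Consequently, if $A_m\le100\,m\,b\,U$ for some $m\le k/2$ and $b\ge1$, then
\begin{equation}\label{eq:root}
A_l\le100\,l\,b^{2^{l-m}}U\qquad\text{for }1\le l\le m .
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta_t=S_tu_{t-1}$ and $z_t=S_t\zeta_t=(I-T_t)u_{t-1}$. From $I-T_t\le I-T_t^2$ we get
\begin{equation}\label{eq:diss}
\sum_{t=1}^n\|z_t\|^2\le\sum_{t=1}^n\|\zeta_t\|^2\le V-\|u_n\|^2 .
\end{equation}
Let $|J|=j$. Then $\Pi_Ju_0=0$ and $\Pi_Ju_t=C_t(\Pi_Ju_{t-1}-\Pi_Jz_t)$. Hence $\max_t\|\Pi_Ju_t\|^2\le n\sum_t\|\Pi_Jz_t\|^2$, and Bessel's inequality gives $A_j\le nV$. Expanding the square in each step instead, we obtain
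\[
\max_t\|\Pi_Ju_t\|^2\le\sum_{t=1}^n\|\Pi_Jz_t\|^2+2\sum_{t=1}^n|\scalar{\Pi_Ju_{t-1}}{z_t}| .
\]
We sum this over $J$. The first terms contribute at most $V$. Since
\begin{equation}\label{eq:diag}
\sum_{|J|=j}\sum_{t\in J}\|\Pi_Ju_{t-1}\|^2\le jA_j,
\end{equation}
the inner products with $t\in J$ contribute at most $2\sqrt{jA_jV}\le A_j/2+2jV$. For $t\notin J$, Lemma~\ref{lem:hoeff} gives
\[
\scalar{\Pi_Ju_{t-1}}{z_t}=\scalar{S_t\Pi_Ju_{t-1}}{(\Pi_J+\Pi_{J+t})\zeta_t}.
\]
The squared norms of the first vectors on the right add up to $F_j$. For fixed $t$, the projections $\Pi_J+\Pi_{J+t}$ with $|J|=j$ and $t\notin J$ have orthogonal ranges, so the squared norms of the second vectors add up to at most $V$. These terms therefore contribute at most $2\sqrt{F_jV}$, and the first inequality in \eqref{eq:rec} follows.

Again by Lemma~\ref{lem:hoeff}, for $t\notin J$,
\[
S_t\Pi_Ju_{t-1}=(\Pi_J+\Pi_{J+t})\zeta_t-S_t\Pi_{J+t}u_{t-1}.
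\]
Take the $\ell_2$-norm over all such pairs $(J,t)$ and use $\|S_t\|\le1$ and \eqref{eq:diag} with $j+1$ in place of $j$. This proves the second inequality in \eqref{eq:rec}.

If $A_{j+1}\le100(j+1)cU$ with $c\ge1$, then \eqref{eq:rec} yields
\[
A_j\le(4j+6)U+40(j+1)\sqrt c\,U\le100\,j\sqrt c\,U .
\]
Now \eqref{eq:root} follows by downward induction.
\end{proof}

For finite $\Theta$ the trivial bound $nV$ can be replaced by one that does not depend on $n$.

\begin{lemma}\label{lem:finite}
Let $\nu$ be uniform on a set with $d$ elements and let $C_t=I$ for all $t$. If $m\ge1$ and $m+3\le k/2$, then $A_m\le1800\,m\,d\,U$.
\end{lemma}

\begin{proof}
Append variables $\theta_{n+1},\theta_{n+2},\dots$ with distribution $\nu$ that are independent of each other and of the given ones, and put $f_t=0$ for $t>n$. The extended sequence is $k$-wise independent, and \eqref{eq:diss} implies $\sum_{t\ge1}\|\zeta_t\|^2\le V$. We say that $g\in\cH$ has degree at most $j$ if it is a finite sum of square integrable functions of at most $j$ variables each.

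Fix $a\in\Theta$ and $t\le n$, and let $\tau$ be the first time $s\ge t$ with $\theta_s=a$. It is finite almost surely. Put $p_0=9(m+3)d$, $c_0=1$ and $c_p=\min\{1,(p_0/p)^{3/2}\}$. We claim that
\begin{equation}\label{eq:tail}
\|\mathbf 1_{\{\tau\ge t+p\}}\,g\|\le c_p\|g\|\qquad\text{for all $g$ of degree at most $m$ and all $p\ge0$}.
\end{equation}
It suffices to consider $p>p_0$. Let $\xi_s=1/d-\mathbf 1_{\{\theta_s=a\}}$ and $Z=\frac dp\sum_{s=t}^{t+p-1}\xi_s$, so that $Z=1$ on $\{\tau\ge t+p\}$. If $g$ has degree at most $j-1$, where $j\le m+3$, then $g'=Zg$ has degree at most $j$. Because $2j\le k$, the norms of $g$ and $g'$ may be computed as if all variables were independent. In that setting let $\E_s$ denote integration over $\theta_s$ and let $\Delta_s=I-\E_s$. We have $\scalar{\E_sg'}{\xi_s\E_sg}=0$, $\E\xi_s^2\le1/d$ and $|\xi_s|\le1$. Thus
\[
|\scalar{g'}{\xi_sg}|\le d^{-1/2}\big(\|\Delta_sg'\|\,\|g\|+\|g'\|\,\|\Delta_sg\|\big)+\|\Delta_sg'\|\,\|\Delta_sg\| .
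\]
By the Hoeffding decomposition, $\sum_s\|\Delta_sg'\|^2\le j\|g'\|^2$, and likewise for $g$. Summation over $s$ gives
\[
\|Zg\|\le\big(2\sqrt{jd/p}+jd/p\big)\|g\|\le\sqrt{p_0/p}\;\|g\| .
\]
Three applications bound $\|Z^3g\|$ for $g$ of degree at most $m$, and \eqref{eq:tail} follows.

Next, $u_{t-1}=u_{\tau-1}+\sum_{t\le s<\tau}(z_s-f_s)$ and $Q_a^{1/2}u_{\tau-1}=\zeta_\tau$. With $h_{a,s}=|\zeta_s|+|Q_a^{1/2}f_s|$ we therefore have, almost surely,
\[
|Q_a^{1/2}u_{t-1}|\le\sum_{p\ge0}\mathbf 1_{\{\tau\ge t+p\}}\,h_{a,t+p}.
\]
Let $\Pi$ be the sum of the $\Pi_J$ with $J\subset\{1,\dots,n\}$ and $|J|=m$. Testing against unit vectors in the range of $\Pi$ and using \eqref{eq:tail}, we get
\[
\|\Pi Q_a^{1/2}u_{t-1}\|\le\sum_{p\ge0}c_p\,(\E h_{a,t+p}^2)^{1/2}.
\]
As $\sum_pc_p\le4p_0$, Young's inequality for convolutions gives
\[
\sqrt{F_m}\le\Big(\frac1d\sum_a\sum_{t=1}^n\|\Pi Q_a^{1/2}u_{t-1}\|^2\Big)^{1/2}\le4p_0\Big(\sqrt V+\Big(\sum_{s=1}^n|Q^{1/2}f_s|^2\Big)^{1/2}\Big).
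\]
By \eqref{eq:W} and $Q\le I-P^2$ we have $\sum_{s=0}^n|Q^{1/2}\bar u_s|^2\le W$. Since $f_s=\bar u_s-P\bar u_{s-1}$, it follows that $\sum_{s=1}^n|Q^{1/2}f_s|^2\le4W$. Hence $\sqrt{F_m}\le12p_0\sqrt U\le432\,md\sqrt U$, and the first inequality in \eqref{eq:rec} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the case $N=n$ put $b=n$. In the case $N=d$ put $b=18d\le d^8$ and assume $C_t=I$. Let
\[
l=\lceil20+5\log_2(1/\eps)\rceil,\qquad m=l+\lceil\log_2\log_2b\rceil .
\]
By \eqref{eq:k} we have $m+3\le k/2$. Lemma~\ref{lem:rec} or Lemma~\ref{lem:finite} gives $A_m\le100\,mbU$, so $A_l\le200\,lU$ by \eqref{eq:root}. Let $w$ be as in Lemma~\ref{lem:exp}. From $l\le3\cdot2^{l/5}$, $2400<7^4$ and $2^{-l/5}\le\eps/16$ we obtain
\begin{equation}\label{eq:final}
[u-w]\le(800\,l\,2^{-l})^{1/4}\sqrt U\le\tfrac7{16}\,\eps\sqrt U .
\end{equation}
Also $0\le\sqrt W-[w]\le2^{-l}\sqrt W\le\frac1{16}\eps\sqrt U$. Therefore $|\sqrt V-\sqrt W|\le\frac12\eps\sqrt U$. This implies $\sqrt U\le2\sqrt W$, and then $|\sqrt V-\sqrt W|\le\eps\sqrt W$.

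For (i) take $H_0=L_2$ and $C_t=I$. By reversibility, $\E f_s(X_s)f_t(X_t)=\E\scalar{P_{\theta_t}\cdots P_{\theta_{s+1}}f_s}{f_t}$ for $s\le t$. Hence $V=\E(\sum_tf_t(X_t))^2$, and in the same way $W=\E(\sum_tf_t(Y_t))^2$.

For the other parts let $f_1=\dots=f_n=0$. Then $V=W=|f_0|^2$, and \eqref{eq:final} gives
\[
|Mu_n-\bar u_n|\le\|u_n-w_n\|\le\eps|f_0| .
\]
With $C_t=I$ this is the first claim of (ii). The second claim follows from the bound on $\|w_n\|$ in Lemma~\ref{lem:exp}, if $H_0$ is the space of functions with mean zero. For (iii) let $H_0$ be the complex space $L_2$, regarded as a real Hilbert space, let $f_0=\varphi g_0$, and let $C_t$ be multiplication by $g_t$. The two expectations in (iii) are then $\int Mu_n\dint\pi$ and $\int\bar u_n\dint\pi$.
\end{proof}

\begin{remark}
The proof also gives a bound for small $k$. If $k=2m$ and $V\ge W$, then Lemmas~\ref{lem:exp} and~\ref{lem:rec} with $l=1$ show that $\sqrt V\le\sqrt W+(200\,n^{2^{1-m}}VW)^{1/4}$. Hence the upper bound in (i) always holds with the factor $300\,n^{2^{1-m}}$ in place of $(1+\eps)^2$. The exponent of $n$ is halved whenever $k$ increases by two.
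\end{remark}

\begin{remark}
The term $\log(1/\eps)$ in \eqref{eq:k} has the right order. In the example of the introduction take $n=k+1$ and let $P_1$ draw a new uniform state. Both kernels are now positive, and the operator norm in (ii) equals $2^{-k-1}$.
\end{remark}

\section{Applications}

In this section $K\subset\R^d$ is a Borel set, $d\ge2$, and $\pi$ has a density proportional to an integrable function $\rho\colon K\to[0,\infty)$, which we extend by zero. No convexity or smoothness is required. For each algorithm we only have to identify positive kernels $P_a$.

Suitable sequences come from the classical polynomial construction, cf.~\cite{Jo74}. If $\xi_0,\dots,\xi_{k-1}$ are independent and uniform on $[0,1)$, then the numbers
\begin{equation}\label{eq:poly}
\xi_0+\xi_1t+\dots+\xi_{k-1}t^{k-1}\pmod1,\qquad t=1,2,\dots,
\end{equation}
are uniform and $k$-wise independent. Indeed, a non-singular integer Vandermonde matrix maps the $k$-dimensional torus onto itself and so preserves its Haar measure.

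\subsection{Hit-and-run}

Let $\nu$ be the uniform distribution on the sphere $S^{d-1}$ and
\[
P_\theta f(x)=\frac{\int_\R f(x+s\theta)\rho(x+s\theta)\dint s}{\int_\R\rho(x+s\theta)\dint s}.
\]
On the $\pi$-null set where the denominator is zero or infinite, the chain stays at $x$. The operator $P_\theta$ is the conditional expectation given the line through $x$ with direction $\theta$. It is an orthogonal projection and hence positive, as in \cite[Section~3.1]{RU13}. Its mean is the hit-and-run operator $H$.

Assume \eqref{eq:k} with $N=n$ and let $f\in L_2$. For the usual stationary chain, summing the covariances bounds the mean square error by $2\operatorname{Var}_\pi(f)/(n\,\gap(H))$. Theorem~\ref{thm:main}(i) therefore gives, for a stationary start,
\begin{equation}\label{eq:mse}
\E\Big(\frac1n\sum_{t=1}^nf(X_t)-\int f\dint\pi\Big)^2\le\frac{2(1+\eps)^2\operatorname{Var}_\pi(f)}{n\,\gap(H)} .
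\end{equation}
If $X_0$ has the density $\varphi\in L_2$ with respect to $\pi$, then by (ii) the total variation distance of the distribution of $X_n$ to $\pi$ is at most
\begin{equation}\label{eq:tv}
\tfrac12\big((1-\gap(H))^n+\eps\big)\|\varphi-1\|_2 .
\end{equation}
Every bound on the spectral gap thus remains useful. For example, if $\pi$ is uniform on a bounded open convex set that contains a unit ball, then $\gap(H)\ge c/(d^2C_{\rm PI})$, where $C_{\rm PI}$ is the Poincar\'e constant of $\pi$ and $c>0$ is universal \cite[Theorem~1.1]{KV26}. Using one sequence \eqref{eq:poly} for each coordinate of a Gaussian vector, all directions of the run can be computed from $kd$ uniform real numbers.

Limit theorems carry over as well. Consider stationary runs of growing length $n$ with $k-2\log_2\log_2n\to\infty$. Then we may let $\eps\to0$ in (iii), and L\'evy's continuity theorem shows that $n^{-1/2}\sum_{t=1}^n(f(X_t)-\int f\dint\pi)$ has the same limit distribution as for independent directions, whenever the latter exists.

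\subsection{Gibbs sampler}

Here $\nu$ is uniform on the $d$ coordinate directions and $P_\theta$ is defined as above. We may take $N=d$. Hence \eqref{eq:mse} and \eqref{eq:tv} hold, with the gap of the random scan Gibbs sampler, for all $n\ge2$ as soon as
\[
k\ge2\log_2\log_2d+10\log_2(1/\eps)+56 .
\]
A single polynomial \eqref{eq:poly} of degree $k-1$, with $[0,1)$ divided into $d$ equal intervals, provides the coordinates for a run of any length.

\subsection{Slice sampler and Metropolis algorithm}

The exact draw on a line can be replaced by any kernel that is reversible and positive with respect to the conditional distribution on that line. Integration over all lines parallel to $\theta$ shows that the resulting $P_\theta$ is reversible and positive on $L_2(\pi)$.

By \cite[Section~3.3]{RU13} one may use the simple slice sampler on the line. One may also use the Metropolis algorithm with a centered Gaussian increment of density $\gamma$. As in \cite[Section~3.4]{RU13}, the rejections contribute a non-negative term to the quadratic form, and the accepted moves contribute a positive multiple of
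\[
\int_0^\infty\iint_{\{\rho>s\}^2}f(x)f(y)\,\gamma(x-y)\dint x\dint y\dint s .
\]
This is non-negative because $\gamma$ has a non-negative Fourier transform. Theorem~\ref{thm:main} thus applies to both updates, with $N=n$ for uniform directions and with $N=d$ for coordinate directions.

\subsection{Lazy versions}\label{subsec:lazy}

For the lazy chain even the position on the chord needs only limited independence. We use measure preserving updates, an idea that we take from \cite{ME12}. Let $F$ be the conditional distribution function on the line through $x$ with direction $\theta$. For $v\in[0,1)$ let $\Phi_{\theta,v}(x)$ be the point of this line with quantile $v-F(x)$ modulo $1$. Up to null sets, $\Phi_{\theta,v}$ is an involution that preserves $\pi$. Hence
\[
P_{\theta,v}f=\tfrac12\,(f+f\circ\Phi_{\theta,v})
\]
defines an orthogonal projection, and $\int_0^1P_{\theta,v}\dint v=\frac12(I+P_\theta)$. Theorem~\ref{thm:main} with $N=n$ therefore holds for this implementation of lazy hit-and-run and of the lazy Gibbs sampler when the pairs $(\theta_t,v_t)$ are $k$-wise independent. Apart from the initial state, the only other randomness is the fair coin that decides whether to move.

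\section{A lower bound}

\begin{theorem}\label{thm:lower}
For each $0<\eps<1$ there is a constant $c_\eps$ with the following property. Let $k\ge1$ and let $d$ be a prime with
\[
\log_2\log_2d\ \ge\ k+2\log_2k+c_\eps .
\]
Then there are $n\le d$, a probability density on $\R^d$, a function $f$ with mean $0$ and variance $1$, and $k$-wise independent uniform coordinates $\theta_1,\dots,\theta_n$, such that the stationary Gibbs sampler $X$ with these coordinates and the stationary random scan Gibbs sampler $Y$ satisfy
\[
\E\Big(\frac1n\sum_{t=1}^nf(X_t)\Big)^2\ge1-\eps\qquad\text{and}\qquad\E\Big(\frac1n\sum_{t=1}^nf(Y_t)\Big)^2\le\eps .
\]
\end{theorem}

Since $n\le d$, the coefficient $2$ in \eqref{eq:k} cannot be replaced by a number smaller than $1$, for either choice of $N$.

We first construct projections on a Euclidean space. It helps to think of an averaging operator as a thermal contact between two bodies, as in \cite{Ko17}. The bodies will be the vertices of a tree. With independent letters the hot root keeps meeting cold children and cools down. With our letters, each child is warmed up slowly before it meets the root and gives the heat back afterwards. This is done by its own children, which are prepared in the same way. The recursion ends at depth $k+1$, where a vertex determines the whole sequence of letters.

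Fix an integer $\kappa>10/\eps$ and put
\[
m=k+1,\qquad q=2^{4m+10}\kappa^2,\qquad q_j=q^{2^{j-1}},\qquad w=q_m,\qquad n=\kappa w^3 .
\]
Since $\log_2n\le2^{m+1}\log_2q$, we can choose $c_\eps$ such that the hypothesis of Theorem~\ref{thm:lower} implies $d\ge n^{2m+1}$. Let $\Theta$ be the field with $d$ elements, which we call \emph{letters}. Given permutations $\sigma_1,\dots,\sigma_n$ of $\Theta$, put
\[
\theta_t(p)=\sigma_t(p(t)),\qquad t=1,\dots,n,
\]
for every polynomial $p$ over $\Theta$ of degree less than $k$. For uniform $p$ these letters are uniform and $k$-wise independent. Call $p$ \emph{good} if its $n$ letters are distinct and every other polynomial has at most $k$ of them among its letters.

\begin{lemma}\label{lem:good}
The permutations can be chosen such that the fraction of good polynomials is at least $1-1/\kappa$.
\end{lemma}

\begin{proof}
Choose them independently and uniformly, and fix $p$. Its letters are distinct with probability at least $1-n^2/d$. Condition on distinct values of these letters. If $p$ is not good, there are $p'\ne p$, distinct times $t_1,\dots,t_m$ and distinct times $s_1,\dots,s_m$ with $\theta_{s_i}(p')=\theta_{t_i}(p)$ for all $i$.

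Fix the times and let $r$ be the number of $i$ with $s_i=t_i$. For these $i$ we need $p'(s_i)=p(s_i)$, so $r<k$ and there are at most $d^{k-r}$ candidates $p'$. For every other $i$ we need $p'(s_i)\ne p(s_i)$, because the letters of $p$ are distinct. The required equation then has conditional probability at most $1/(d-1)$, independently for different $i$. Since $d^{k-r}(d-1)^{r-m}\le3/d$, the polynomial $p$ fails to be good with probability at most $(n^2+3n^{2m})/d\le1/\kappa$. Averaging over $p$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:proj}
There are a Euclidean space $E$, a unit vector $e\in E$ and orthogonal projections $P_a$, $a\in\Theta$, on $E$ such that
\[
\frac1d\sum_aP_a\le\Big(1-\frac{\kappa}{5n}\Big)I
\qquad\text{and}\qquad
\scalar{e}{P_{\theta_t(p)}\cdots P_{\theta_1(p)}e}\ge1-\frac2\kappa
\]
for all good $p$ and all $t\le n$.
\end{lemma}

\begin{proof}
\emph{Step 1: The projections.}
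Put $r_0=w^{-3}=\kappa/n$ and $r_j=q_j/w$ for $1\le j<m$, so that $r_0\le r_j\le1$. A \emph{word} is a sequence of at most $m$ distinct letters. A word of length $j$ gets the weight $\mu_j=r_0\cdots r_{j-1}$, with $\mu_0=1$. Let $E$ be the weighted $\ell_2$-space on the words, with norm $|\cdot|$, and let $e$ be the indicator of the empty word.

For a letter $a$, the words fall into three classes, on which $P_a$ acts separately.
\begin{enumerate}
\item[(a)] On each pair $\{u,ua\}$, where $u$ has length less than $m$ and does not contain $a$, it replaces both values by their weighted mean.
\item[(b)] On words of length less than $m$ that contain $a$, but not as the last letter, it is the identity.
\item[(c)] The remaining words have length $m$ and do not end in $a$. If $p$ is good and $\theta_t(p)=a$, let $E_{p,t}$ be spanned by those of them that consist of letters of $p$. These spaces have disjoint supports for different good $p$. On $E_{p,t}$ we let $P_a$ be an orthogonal projection $R_{p,t}$, to be chosen below. On all other words of this class, $P_a$ is zero.
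\end{enumerate}
Let $h\in E$. A pair in (a), with $u$ of length $j$, contributes
\[
\frac{\mu_{j+1}}{1+r_j}\,(h(u)-h(ua))^2\ \ge\ \frac{r_0}4\,\mu_jh(u)^2-\frac12\,\mu_{j+1}h(ua)^2
\]
to $\scalar{h}{(I-P_a)h}$. A word of length less than $m$ is the shorter member of a pair for at least $d-n$ letters. A word of length $m$ is annihilated by at least $d-n$ of the $P_a$. Every word is the longer member of a pair for at most one letter. Whatever the $R_{p,t}$ are, it follows that
\[
\frac1d\sum_a(I-P_a)\ge\Big(\Big(1-\frac nd\Big)\frac{r_0}4-\frac1{2d}\Big)I\ge\frac{r_0}5I .
\]
This is the first claim.

For the second claim fix a good $p$ and identify the letter $\theta_t(p)$ with the time $t$. The vectors $h_0=e$ and $h_t=P_th_{t-1}$ are supported on words in the letters $1,\dots,n$. They are not affected by the $R_{p',t}$ with $p'\ne p$. Put
\[
n_0=w^3/\kappa+mw,\qquad n_1=2w^3/\kappa,\qquad c=(1+r_0)^{-n_1}\ge1-2/\kappa,
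\]
and note that $n_1-2mw>n_0$.

\emph{Step 2: Storing energy.}
For $t\le n_0$ let $R_{p,t}$ be the identity. Then $h_t$ is supported on increasing words with letters at most $t$, and
\[
h_{n_0}(t_1\dots t_m)=\prod_{j=0}^{m-1}(1+r_j)^{-(t_{j+1}-t_j)},\qquad0=t_0<t_1<\dots<t_m\le n_0 .
\]
Let $g$ be the restriction of $h_{n_0}$ to the words of length $m$. Consider only the increasing words with $t_1\le1/(\kappa r_0)$ and $t_{j+1}-t_j\le1/r_j$ for $j\ge1$. There are $1/(\kappa\mu_m)$ of them, and for these the square of each factor in the product is at least $\exp(-2)>1/8$. Hence
\begin{equation}\label{eq:g}
|g|^2\ge8^{-m}/\kappa .
\end{equation}

\emph{Step 3: The intended trajectory.}
Call a word \emph{late} if its first letter exceeds $n_1$. We define $y_t\in E$, supported on late words, by induction on the length. Some late words will be called \emph{active}, and $y_t$ vanishes on all others.

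An active word $u$ with last letter $s$ comes with two numbers $\alpha(u)$ and $\beta(u)$. Among the times that are not letters of $u$, we call the last $w$ before $s$ and the first $w$ after $s$ the \emph{ramp times} of $u$, omitting times beyond $n$. The value $y_t(u)$ starts at $0$, increases by $\alpha(u)/w$ at each ramp time before $s$, jumps from $\alpha(u)$ to $\beta(u)$ at time $s$, and decreases by $\beta(u)/w$ at each ramp time after $s$. At all other times it does not change.

All late words of length one are active, with $\alpha=\beta=c$. If $u$ is active of length $j<m$ and $t$ is a ramp time of $u$, then $ut$ is active, with
\begin{equation}\label{eq:ab}
\beta(ut)=y_t(u),\qquad\alpha(ut)=y_t(u)+\frac{y_t(u)-y_{t-1}(u)}{r_j}.
\end{equation}
The ramp times of a word are within distance $w+m\le2w$ of its last letter. So all letters and ramp times of an active word are within $2mw$ of its first letter, and thus exceed $n_0$. In particular the ramps are well defined and $y_{n_0}=0$.

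By \eqref{eq:ab}, the weighted mean of $y_{t-1}(u)$ and $y_{t-1}(ut)=\alpha(ut)$ equals $y_t(u)=y_t(ut)$. If $t$ is neither a letter nor a ramp time of $u$, all four values are zero. Thus, on late words, the passage from $y_{t-1}$ to $y_t$ obeys the rules (a) and (b).

\emph{Step 4: Its cost.}
From length $j$ to length $j+1$, the bound on $|\alpha|$ and $|\beta|$ grows by at most the factor $1+1/(wr_j)=1+1/q_j$. Therefore $|y_t(u)|\le2$ always, and the increments at ramp times are at most $2/w$ in absolute value. Since $q_1\cdots q_{j-1}=q_j/q$, the active words of length $j$ with a given first letter have total weight at most
\[
(2w)^{j-1}\mu_j=2^{j-1}r_0\,q_j/q .
\]
At most $4mw+1$ first letters contribute to $y_t$, and $q_j\le w$. Hence
\begin{equation}\label{eq:y}
|y_t|^2\le4(4mw+1)\,2^mr_0w/q\le2^m/q\le2^{-10}|g|^2 .
\end{equation}
Let $D_j$ be the sum of $\mu_j(y_t(u)-y_{t-1}(u))^2$ over all active $u$ of length $j$ and all their ramp times $t$. Then
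\[
D_j\le n\cdot\frac{2^{j-1}r_0q_j}q\cdot2w\cdot\frac4{w^2}=\frac{\kappa\,2^{j+2}}q\cdot\frac{q_j}w .
\]
If averaging a pair $\{u,ut\}$ changes the value at $u$ by $\delta$, it lowers the squared norm by $\mu_j\delta^2(1+1/r_j)\le2\mu_j\delta^2/r_j$. The total loss in all pairs of late words is therefore at most $\sum_{j<m}2D_j/r_j\le\kappa2^{m+3}/q$.

Let $x_t$ and $x_t'$ be the restrictions of $y_{t-1}$ and $y_t$ to the words of length $m$ that do not end in $t$. The value at the one-letter word $t$ does not change at time $t$. Thus $|y_t|^2-|y_{t-1}|^2$ equals $|x_t'|^2-|x_t|^2$ minus the loss in the pairs of late words at time $t$. Moreover $\sum_t|x_t'-x_t|^2=D_m$. For every $t$ we conclude, using \eqref{eq:g} and \eqref{eq:y}, that
\begin{equation}\label{eq:budget}
\sum_{n_0<s\le t}\big(|x_s'|^2-|x_s|^2+2|x_s'-x_s|^2\big)\le|y_t|^2+\frac{\kappa2^{m+3}}q+2D_m\le\frac{\kappa2^{m+5}}q\le\frac{|g|^2}{32}.
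\end{equation}

\emph{Step 5: Paying the cost from $g$.}
We construct numbers $\lambda_t\ge1/2$ with $\lambda_{n_0}=1$ and
\begin{equation}\label{eq:lambda}
\lambda_t(\lambda_{t-1}-\lambda_t)|g|^2=\scalar{x_t'-x_t}{x_t'},\qquad n_0<t\le n .
\end{equation}
Suppose that this has been done up to time $t-1$. By \eqref{eq:y} we have $|x_t|,|x_t'|\le|g|/32$. So the quadratic equation \eqref{eq:lambda} has real roots, and the larger one satisfies $\lambda_t\ge\lambda_{t-1}/2\ge1/4$. Then \eqref{eq:lambda} gives $|\lambda_{t-1}-\lambda_t|\,|g|\le|x_t'-x_t|$, and
\[
(\lambda_{t-1}^2-\lambda_t^2)|g|^2=2\scalar{x_t'-x_t}{x_t'}+(\lambda_{t-1}-\lambda_t)^2|g|^2\le|x_t'|^2-|x_t|^2+2|x_t'-x_t|^2 .
\]
Summing these inequalities and using \eqref{eq:budget}, we get $\lambda_t^2\ge31/32$. This completes the induction.

For $t>n_0$ let $R_{p,t}$ be the orthogonal projection onto the line spanned by $\lambda_tg+x_t'\in E_{p,t}$. The vector $g$ vanishes on late words. By \eqref{eq:lambda}, therefore,
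\[
R_{p,t}(\lambda_{t-1}g+x_t+z)=\lambda_tg+x_t'
\]
for every $z\in E_{p,t}$ that vanishes on the late words and on the support of $g$. Together with Step~3, this shows by induction that for $n_0\le t\le n$:
\begin{itemize}
\item $h_t=y_t$ on the late words, and $h_t=\lambda_tg$ on the support of $g$;
\item $h_t$ vanishes on all words whose first letter lies in $(t,n_1]$;
\item the value of $h_t$ at the empty word is $(1+r_0)^{-\min\{t,n_1\}}$.
\end{itemize}
For the last item, note that at time $t$ the empty word is averaged with the one-letter word $t$. Just before, this word has the value $0$ if $t\le n_1$, and the value $c$ if $t>n_1$. The last item also holds for $t<n_0$. Hence $\scalar{e}{h_t}\ge c$ for all $t\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We realize the projections of Lemma~\ref{lem:proj} approximately by a Gibbs sampler. Let $E_a\ne\{0\}$ be the range of $Q_a=I-P_a$. For $\eta>0$ consider the Gaussian distribution $\pi$ on $\prod_aE_a$ with density proportional to
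\[
\exp\Big(-\frac12|x|^2-\frac\eta2\sum_a|v_a|^2\Big),\qquad x=\sum_av_a,\quad v_a\in E_a .
\]
The operator $L=\sum_aQ_a$ is invertible, and $x$ has the covariance $L(L+\eta I)^{-1}$, which tends to $I$ as $\eta\to0$. Also $\int|v_a|^2\dint\pi\le\dim(E)/\eta$.

Let $G_a$ be the Gibbs update of the block $v_a$. The new block has the conditional mean $-(Q_ax-v_a)/(1+\eta)$, so the new value of $x$ has the conditional mean
\[
P_ax+\frac\eta{1+\eta}(Q_ax-v_a).
\]
The second term tends to zero in mean square. For the functions $f_h=\scalar hx$, $h\in E$, this means that $\|G_af_h-f_{P_ah}\|_2\to0$. Let $f=f_e/\|f_e\|_2$. Since the $G_a$ are contractions,
\[
\scalar{f}{G_{a_t}\cdots G_{a_1}f}\longrightarrow\scalar{e}{P_{a_t}\cdots P_{a_1}e}\qquad(\eta\to0)
\]
for every finite sequence of letters.

For the random scan, the mean square error thus tends to
\[
\frac1{n^2}\sum_{s,t=1}^n\Big\langle e,\Big(\frac1d\sum_aP_a\Big)^{|t-s|}e\Big\rangle\le\frac2n\cdot\frac{5n}\kappa=\frac{10}\kappa<\eps .
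\]
For the letters $\theta_t(p)$ with uniform $p$, Lemmas~\ref{lem:good} and~\ref{lem:proj} show that the limit of $\E f(X_0)f(X_t)$ is at least $(1-1/\kappa)(1-2/\kappa)-1/\kappa\ge1-4/\kappa$ for every $t\le n$. By the Cauchy--Schwarz inequality, the limit of the mean square error is at least $(1-4/\kappa)^2>1-\eps$. Both claims hold for small $\eta$.

Finally, each $E_a$ with its Lebesgue measure is isomorphic, as a measure space, to $\R$ with the Lebesgue measure. Applying such an isomorphism in each of the $d$ blocks turns $\pi$ into a distribution with a density on $\R^d$, and the $G_a$ into the updates of its single coordinates.
\end{proof}

\end{document}
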